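\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{center}
{\large\bf Generalized spectrum of anisotropic second order operators:\\
prescribing all eigenvalues in 3D}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip24pt

{\bf Abstract.}
For a continuous symmetric tensor $K$, the spectrum of the Dirichlet problem $\nabla\cdot K\nabla u=\lambda\triangle u$ is an interval which does not depend on the principal axes of $K$. We ask what the axes can do to the spectrum inside this interval. Let the dimension be at least three, and let $K$ have constant eigenvalues, at least three of them distinct, with extreme values $a<b$. We prove that every dense sequence in $(a,b)$, with arbitrary repetitions, is the list of eigenvalues of a complete orthonormal system of eigenfunctions, after an arbitrarily small uniform perturbation which keeps $K$ continuous and keeps its eigenvalues. A generic tensor of the same class has simple, purely singular continuous spectrum. In simply connected planar domains the first statement is false.

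\section{Introduction}

The behavior of Krylov methods preconditioned by the Laplacian is governed by the spectral measures of the operator $\triangle^{-1}\nabla\cdot K\nabla$. Its spectrum and that of its discretizations were related to the values of a scalar coefficient in~\cite{NTH,GMNS}. For a continuous tensor, the spectrum is the convex hull of the eigenvalues of the matrices $K(x)$. This is due to Gergelits, Nielsen, and Strako\v s in two dimensions~\cite{GNS,NS} and to Pultarov\'a in three~\cite{P}. One step of the proofs, \cite[Lemma~2.3]{P} in 3D, presents each number between two eigenvalues of a locally constant tensor as an eigenvalue with a compactly supported eigenfunction. Bul\'i\v cek, Nielsen, and Strako\v s~\cite{BNS} recently observed, in two dimensions, that these functions do not solve the global problem. They repaired the step by a Weyl sequence and left open whether the interval contains eigenvalues.

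This suggests an inverse question. If the eigenvalues of $K$ are fixed, the interval is fixed too. Which eigenvalues and multiplicities can be produced in it by turning the principal axes? We show that, in dimension $d\ge3$ and for tensors with constant eigenvalues of which at least three are distinct, any dense sequence of interior points can be produced, with a complete system of eigenfunctions. This works in every bounded Lipschitz domain and arbitrarily near every tensor of the class.

The closest earlier results known to us concern constant coefficients, where the problem is a variant of the Poincar\'e--Sobolev problem for waves in rotating or stratified fluids. There the spectral type depends on the domain. It is pure point in boxes (cf.~\cite[Lemma~2.8]{W}) and ellipsoids~\cite{CV}, absolutely continuous on intervals with wave attractors~\cite{DWZ}, and has a singular continuous part for some planar domains; see~\cite[Section~4]{CHX} and the references there. These results do not prescribe the eigenvalues. The Weyl--von Neumann theorem~\cite[Chapter~X]{Kato} does diagonalize any self-adjoint operator by a small perturbation, but that perturbation is not a change of a coefficient.

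Our method is convex integration by laminates, as used for elliptic equations in~\cite{MS,AFS}. The dependence of a laminate on a spectral parameter is familiar from the theory of composites~\cite{Mi}, and the generic statement follows the scheme of Simon~\cite{S}. The main new tool is Lemma~\ref{correct}, which turns arbitrarily many approximate eigenfunctions into exact eigenfunctions of one tensor, with constants independent of their number.

The next section states the results, proves the correction lemma, and then treats multiplicity and completeness. Limitations and open questions are collected in the final discussion.

\section{Characterization of the point spectrum}

\subsection{Notation and main results}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. We equip the real space $H=H_0^1(\Omega)$ with the inner product $(u,v)=\int_\Omega\nabla u\cdot\nabla v$ and the norm $\|\cdot\|$. For vector fields, $\|\cdot\|$ is the $L^2$ norm. The spectral norm of a matrix is denoted by $|\cdot|$. The preconditioned operator $T_K$, denoted by $\mathcal L^{-1}\mathcal A$ in~\cite{P}, is the self-adjoint operator on $H$ given by
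\[
(T_Ku,v)=\int_\Omega\nabla v\cdot K\nabla u,\qquad u,v\in H.
\]
Its spectral projections are $P_K(Y)$, $Y\subset\R$. We have $\|T_K-T_{K'}\|\le\|K-K'\|_\infty$, and the indicator of a closed set is a decreasing limit of continuous functions. Hence
\begin{equation}\label{usc}
K\mapsto\|P_K(Y)f\|\quad\text{is upper semicontinuous for closed }Y.
\end{equation}

Except in Proposition~\ref{plane}, we assume that $d\ge3$ and fix a matrix $D={\rm diag}(\kappa_1,\dots,\kappa_d)$ with \emph{at least three distinct diagonal entries}. Put
\[
a=\min_i\kappa_i,\qquad b=\max_i\kappa_i,\qquad
\cM=\{QDQ^T;\ Q^TQ=\Id\},\qquad \cK=C(\overline\Omega;\cM).
\]
The set $\cM$ is a compact smooth manifold, and $\cK$ is a complete metric space in the uniform metric. Clearly ${\rm sp}(T_K)\subset[a,b]$ for $K\in\cK$.

\begin{thm}\label{main}
Let $(\lambda_n)_{n\ge1}$ be a sequence in $(a,b)$, repetitions allowed, whose values are dense in $[a,b]$. For every $K_0\in\cK$ and $\eps>0$ there are $K\in\cK$ with $\|K-K_0\|_\infty<\eps$ and an orthonormal basis $(u_n)$ of $H$ such that
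\[
T_Ku_n=\lambda_nu_n,\qquad n=1,2,\dots
\]
Moreover, let $\mathcal N$ be a set of indices such that each $\lambda_n$, $n\in\mathcal N$, occurs only once and the remaining values are still dense. Then the functions $u_n$, $n\in\mathcal N$, can be required to be supported in arbitrarily prescribed balls $B_n\subset\Omega$.
\end{thm}

The theorem is proved in Subsection~\ref{proofs}. Eigenfunctions are created by Lemma~\ref{correct}, unwanted ones are removed by Lemma~\ref{clean}, and completeness comes from Lemma~\ref{capture}.

Density of the sequence is necessary, because ${\rm sp}(T_K)=[a,b]$ for all $K\in\cK$. (This is the formula of~\cite{P}; it also follows from the theorem by norm approximation.) Thus Theorem~\ref{main} lists, up to unitary equivalence, all operators $T_K$, $K\in\cK$, with pure point spectrum and no eigenvalue at $a$ or $b$.

\begin{thm}\label{generic}
For all $K$ in a dense $G_\delta$ subset of $\cK$, the spectrum of $T_K$ is simple and purely singular continuous.
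\end{thm}

The next statement shows that Theorem~\ref{main} does not hold in the plane. For constant coefficients the argument is classical, cf.~\cite{J}. In general it is an instance of the planar duality of Keller and Dykhne~\cite[Chapter~3]{Mi}.

\begin{prop}\label{plane}
Let $d=2$, let $\Omega$ be simply connected, and let $K$ be a measurable symmetric tensor with constant eigenvalues $a<b$. Then every eigenvalue of $T_K$ in $(a,b)$ has infinite multiplicity.
\end{prop}
\begin{proof}
Let $T_Ku=\lambda u$, $u\ne0$, and $\det(K-\lambda)=-c^2$, $c>0$. Let $U$ be the rotation by $\pi/2$. The matrix $M=c^{-1}U^{-1}(K-\lambda)$ has trace $0$ and determinant $-1$, so $M^2=\Id$. Since $(K-\lambda)\nabla u$ is divergence free, $M\nabla u=\nabla v$ for some $v\in H^1(\Omega)$. The functions $p_\pm=v\pm u$ satisfy $M\nabla p_\pm=\pm\nabla p_\pm$. For $\phi\in C_c^1(\R)$, the fields $(K-\lambda)\nabla\phi(p_\pm)=\pm cU\nabla\phi(p_\pm)$ are therefore divergence free, and $\phi(p_+)-\phi(p_-)\in\ker(T_K-\lambda)$. The two gradients lie in different eigenspaces of $M$, so this difference vanishes only if both $\phi(p_\pm)$ are constant. One of $p_\pm$ is not constant, and its essential range is a nondegenerate interval. Hence we obtain an infinite-dimensional space.
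\end{proof}

\subsection{Correction of approximate eigenfunctions}

Below, $O$ always denotes $\Omega$, an open ball $B$ with $\overline B\subset\Omega$, or $\Omega\setminus\overline B$. A \emph{smooth pair on $O$} consists of $u\in C_c^\infty(O)$ and a divergence free $J\in C^\infty(\Omega)^d\cap L^2(\Omega)^d$ vanishing near $\Omega\setminus O$. A \emph{pair on $O$} is a limit of smooth pairs in $H\times L^2(\Omega)^d$. Any $u\in H$ and any divergence free $J\in L^2(\Omega)^d$ form a pair on $\Omega$, since the orthogonal projection onto divergence free fields preserves interior smoothness.

A \emph{family} consists of $K\in\cK$, finitely many numbers $\lambda_j\in(a,b)$, sets $O_j$, and pairs $(u_j,J_j)$ on $O_j$, where
\[
O_i\cap O_j=\emptyset\quad\text{if }\lambda_i=\lambda_j,\ i\ne j.
\]
We denote the set of the values $\lambda_j$ by $\Lambda$. When a family is modified, the $\lambda_j$ and $O_j$ are kept. The \emph{residuals} are
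\[
R_j=(K-\lambda_j)\nabla u_j-J_j,
\]
and $\|(T_K-\lambda_j)u_j\|\le\|R_j\|$. The family is \emph{exact} if all $R_j$ vanish. Its nonzero $u_j$ are then mutually orthogonal eigenfunctions.

\begin{lem}\label{osc}
Let $\xi$ be a measurable unit vector field. Let finitely many $w_j\in L^2(\Omega)$ and $q_j\in L^2(\Omega)^d$ vanish outside open sets $U_j\subset\Omega$, and let $q_j\cdot\xi=0$. Then there are measurable $\sigma_n:\Omega\to\{-1,1\}$ tending weakly$^*$ to zero, functions $\varphi_{jn}\in C_c^\infty(U_j)$, and divergence free $G_{jn}\in C_c^\infty(U_j)^d$ such that
\[
\|\nabla\varphi_{jn}-\sigma_nw_j\xi\|+\|G_{jn}-\sigma_nq_j\|\to0 .
\]
\end{lem}
\begin{proof}
By approximation and a diagonal argument, we may assume that $\xi,w_j,q_j$ are constant on the cubes of a grid, that $q_j\cdot\xi=0$, and that $w_j,q_j$ vanish on the cubes not contained in $U_j$. Let $\psi$ be a periodic Lipschitz function with $\psi'=\pm1$. On each cube put $\sigma_n=\psi'(n\xi\cdot x)$ and
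\[
\varphi_{jn}=n^{-1}\chi\,\psi(n\xi\cdot x)\,w_j,\qquad
G_{jn}=n^{-1}\nabla\cdot\big[\chi\,\psi(n\xi\cdot x)(q_j\otimes\xi-\xi\otimes q_j)\big],
\]
where $\chi$ is a smooth cutoff in the cube. The matrix in brackets is skew, so $G_{jn}$ is divergence free. Also $\nabla\varphi_{jn}=\chi\sigma_nw_j\xi+O(1/n)$ and $G_{jn}=\chi\sigma_nq_j+O(1/n)$. It remains to mollify and to let $\chi$ tend slowly to $1$.
\end{proof}

The construction is first carried out at a single point. A \emph{state} consists of a matrix $K\in\cM$ and vectors $E_j,J_j\in\R^d$. Its residuals are $R_j=(K-\lambda_j)E_j-J_j$. Let $\pi$ be the nearest point projection onto $\cM$ in the Frobenius norm, which is smooth near $\cM$. Take a unit vector $\xi$, a small matrix $W$ tangent to $\cM$ at $K$, and numbers $w_j$ such that
\begin{equation}\label{compat}
(\lambda_j-t)\,w_j=v\cdot E_j,\qquad\text{where } t=\xi\cdot K\xi,\quad v=W\xi .
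\end{equation}
Then $q_j=WE_j+w_j(K-\lambda_j)\xi$ is orthogonal to $\xi$. A \emph{splitting} replaces the state by
\[
K^\sigma=\pi(K+\sigma W),\qquad E_j^\sigma=E_j+\sigma w_j\xi,\qquad J_j^\sigma=J_j+\sigma q_j,
\]
where $\sigma=\pm1$ is a fair random sign. Multiplying out gives
\begin{equation}\label{res}
R_j^\sigma=R_j+w_jv+(K^\sigma-K-\sigma W)E_j^\sigma,\qquad |K^\sigma-K-\sigma W|\le C|W|^2 .
\end{equation}
If $W=0$ and $t=\lambda_j$, we may choose $w_j$ arbitrarily and all other $w_i$ equal to zero. Such a \emph{free splitting} changes neither $K$ nor the residuals.

We can also prescribe the \emph{pole} $t$ and the \emph{vector} $v$. For a compact interval $I\subset(a,b)$ and any $t\in I$, $v\in\R^d$, there is a measurable choice of $\xi$ and $W$ with
\begin{equation}\label{choice}
\xi\cdot K\xi=t,\qquad W\xi=v,\qquad |W|\le C|v|,\qquad C=C(I,D).
\end{equation}
Indeed, by rotation let $K=D$. Choose a unit vector $\xi$, continuous in $t\in I$, with $\xi\cdot D\xi=t$ and all components nonzero. The tangent matrices are the symmetric $W$ with $W_{ik}=0$ whenever $\kappa_i=\kappa_k$. If $y$ is orthogonal to all $W\xi$, then $y_i/\xi_i=-y_k/\xi_k$ whenever $\kappa_i\ne\kappa_k$. As there are three distinct $\kappa_i$, this gives $y=0$. So $W\mapsto W\xi$ is onto, uniformly for $t\in I$.

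\begin{lem}\label{real}
Let a family and a closed set $\Gamma$ be given. For a.e.\ $x\in\Omega\setminus\Gamma$, apply a fixed finite number of successive splittings, with independent signs, to the state $(K(x),\nabla u_j(x),J_j(x))$. Leave the states on $\Gamma$ unchanged. Assume that the data of each splitting depend measurably on $x$ and on the preceding signs, and that $w_j,q_j$ are square integrable in $x$ and vanish outside $O_j$. Let the final state $(\hat K,\hat E_j,\hat J_j)$ satisfy $|\hat K-K|\le\rho\le\rho_0$, where $\rho_0=\rho_0(D)$ is small. Then there are families $(K^n,u_j^n,J_j^n)$, equal to the given one on $\Gamma$, such that $\|K^n-K\|_\infty\le C\rho$, $u_j^n\rightharpoonup u_j$, and
\[
\|u_j^n-u_j\|^2\to\int_\Omega\E|\hat E_j-\nabla u_j|^2,\qquad
\|R_j^n\|^2\to\int_\Omega\E|\hat R_j|^2 .
\]
\end{lem}
\begin{proof}
We replace the random signs $\sigma^1,\sigma^2,\dots$ one after another by functions of $x$. Once $\sigma^1,\dots,\sigma^{k-1}$ are chosen, the data of the $k$th splitting are functions of $x$. Apply Lemma~\ref{osc} to them with $U_j=O_j\setminus\Gamma$, and add $(\varphi_{jn},G_{jn})$ to the $j$th pair. Every function of $\sigma^k$ is the sum of its mean and a multiple of $\sigma^k$. Since $\sigma^k$ may be taken weakly$^*$ as small as we wish, the replacement changes the integrals in the statement arbitrarily little. For the same reason the increment of $u_j$ is weakly small.

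At the end we have a measurable tensor $\hat K$ with values in $\cM$. Approximate $\hat K-K$ almost everywhere by symmetric $V\in C_c^\infty(\Omega\setminus\Gamma)^{d\times d}$ with $|V|\le\rho$, and use $\pi(K+V)\in\cK$ in its place. By dominated convergence, this changes the residuals arbitrarily little.
\end{proof}

In the next lemma we place two poles around each $\lambda_j$. They let us steer $R_j$ as if $\lambda_j$ had a coefficient of its own. The auxiliary points of $\mathcal S\setminus\Lambda$ serve to balance the influence of distant poles.

\begin{lem}\label{correct}
For each compact interval $I\subset(a,b)$ there are $\gamma\in(0,1)$ and $C$, depending only on $I$ and $D$, with the following property. Let a family, a finite set $\mathcal S\supset\Lambda$, and numbers $\delta_\mu>0$ with $[\mu-\delta_\mu,\mu+\delta_\mu]\subset I$, $\mu\in\mathcal S$, be given. Assume that for all $\lambda\in\Lambda$
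\begin{equation}\label{sites}
\bar\delta:=\sum_{\mu\in\mathcal S}\delta_\mu\le\gamma,\qquad
\Big|\sum_{\mu\ne\lambda}\frac{\delta_\mu}{\lambda-\mu}\Big|\le\gamma,\qquad
\sum_{\mu\ne\lambda}\frac{\delta_\mu(\delta_\mu+\delta_\lambda)}{(\lambda-\mu)^2}\le\gamma .
\end{equation}
Let $0<\tau\le\gamma\min_{\lambda\in\Lambda}\delta_\lambda$. Then there are exact families $(K^n,u_j^n,J_j^n)$ such that $u_j^n\rightharpoonup u_j$ and
\begin{equation}\label{cost}
\begin{split}
\|K^n-K\|_\infty&\le C(\tau\bar\delta)^{1/2},\\
\limsup_{n\to\infty}\|u_j^n-u_j\|&\le C\Big(\frac{\|R_j\|}{\tau}+\Big(\frac{\tau}{\delta_{\lambda_j}}\Big)^{1/2}\|u_j\|\Big).
\end{split}
\end{equation}
If all residuals vanish on a closed set $\Gamma$, these families can be taken equal to the given one on $\Gamma$.
\end{lem}
\begin{proof}
We first reduce the residuals by a fixed factor. Fix $x\notin\Gamma$. Only the indices with $x\in O_j$ matter, since the other vectors are zero and remain zero. These indices have distinct $\lambda_j$.

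\emph{Step 1: free splittings.} For each $j$ make a free splitting with $w_j=4|R_j|/\tau$, and call the resulting vectors $E_j^0$. With probability at least $1/2$,
\begin{equation}\label{big}
|E_j^0|\ge4|R_j|/\tau .
\end{equation}

\emph{Step 2: one sweep.} Let $h=\tau/m$ with a large integer $m$. Only the constants in the symbols $O(\cdot)$ may depend on $\mathcal S$ and $\delta_\mu$, and no constant depends on $x$ or on the state. Given a state, choose symmetric matrices $Z_\mu$ with $|Z_\mu|\le1$ such that
\[
|R_j+hZ_{\lambda_j}E_j|=(|R_j|-h|E_j|)_+ .
\]
A multiple of a reflection does this, and we put $Z_\mu=0$ for the remaining $\mu$. For each $\mu\in\mathcal S$ and each of the two signs write
\[
\tfrac12h\delta_\mu(\Id\pm Z_\mu)=\sum_{l=1}^dv_l\otimes v_l ,
\]
and make $d$ splittings with the pole $\mu\mp\delta_\mu$ and the vectors $v_l$, using~\eqref{choice}. Together these splittings form one \emph{sweep}.

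For $\gamma\le1/4$, \eqref{sites} gives $\delta_\mu\le|\lambda_j-\mu|/2$ if $\mu\ne\lambda_j$. So no pole lies in $\Lambda$, and \eqref{compat} determines the $w_j$. During the sweep $E_j$ changes by $O(h^{1/2})|E_j|$. Hence, up to $O(h^{3/2})|E_j|$, the sum of the terms $w_jv$ in~\eqref{res} equals
\[
\sum_{\mu,\pm}\frac{h\delta_\mu(\Id\pm Z_\mu)E_j}{2(\lambda_j-\mu\pm\delta_\mu)}
=hZ_{\lambda_j}E_j+h\sum_{\mu\ne\lambda_j}\delta_\mu
\frac{(\lambda_j-\mu)\Id-\delta_\mu Z_\mu}{(\lambda_j-\mu)^2-\delta_\mu^2}\,E_j .
\]
The last fraction differs from $(\lambda_j-\mu)^{-1}\Id$ by at most $2\delta_\mu/(\lambda_j-\mu)^2$. By~\eqref{sites}, the last term is therefore at most $3\gamma h|E_j|$. Further,
\begin{equation}\label{sumW}
\sum|W|^2\le Ch\bar\delta
\end{equation}
over the sweep, so the remaining terms in~\eqref{res} contribute at most $C\gamma h|E_j|$. For small $\gamma$ and $h$, all errors together are at most $h|E_j|/4$. The residual after the sweep thus satisfies
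\begin{equation}\label{drop}
|R_j'|\le\max\big\{|R_j|-\tfrac34h|E_j|,\ \tfrac14h|E_j|\big\}.
\end{equation}
In the same way, the sum over the sweep of $w_j^2$ satisfies
\begin{equation}\label{sumw}
\sum w_j^2\le h|E_j|^2\Big(\frac1{\delta_{\lambda_j}}+\sum_{\mu\ne\lambda_j}\frac{4\delta_\mu}{(\lambda_j-\mu)^2}+O(h^{1/2})\Big)\le\frac{3h}{\delta_{\lambda_j}}|E_j|^2 .
\end{equation}

\emph{Step 3: repeated sweeps.} Make $m$ sweeps, but stop after any sweep at whose end the matrix differs from $K(x)$ by more than $C_1(\tau\bar\delta)^{1/2}$. After stopping, all splittings are trivial. All probabilities in this paragraph are conditional on Step~1. By~\eqref{res} and~\eqref{sumW}, the change of the matrix is the sum of the martingale $\sum\sigma W$, whose second moment is at most $C\tau\bar\delta$, and a term bounded by $C\tau\bar\delta$. Doob's inequality shows that we stop with probability at most $1/4$ for a suitable $C_1=C_1(I,D)$. For small $h$, the final matrix is always within $2C_1(\tau\bar\delta)^{1/2}$ of $K(x)$. This is less than $\rho_0$ for small $\gamma$. The vectors $E_j^k$ obtained after $k$ sweeps form a martingale, and \eqref{sumw} gives
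\begin{equation}\label{energy}
\E|E_j^m-E_j^0|^2\le\big(e^{3\tau/\delta_{\lambda_j}}-1\big)|E_j^0|^2\le\frac{6\tau}{\delta_{\lambda_j}}|E_j^0|^2 .
\end{equation}
If $24\gamma\le1/4$, Doob's inequality shows that $|E_j^k|\ge|E_j^0|/2$ for all $k$ with probability at least $3/4$.

Combining this with~\eqref{big}, with total probability at least $1/4$ we do not stop and $|E_j^k|\ge2|R_j|/\tau$ for all $k$, where $R_j$ is the initial residual. On this event, iteration of~\eqref{drop} gives $|\hat R_j|\le h\max_k|E_j^k|$. On its complement, it gives $|\hat R_j|\le\max\{|R_j|,h\max_k|E_j^k|\}$. Therefore
\[
\E|\hat R_j|^2\le\tfrac34|R_j|^2+Ch^2\,\E|E_j^0|^2 .
\]
Take $h$ small and apply Lemma~\ref{real}, using~\eqref{energy}. For every $\eta>0$ we obtain a family, unchanged on $\Gamma$, with
\[
\|R_j'\|\le0.87\|R_j\|+\eta,\qquad \|K'-K\|_\infty\le C(\tau\bar\delta)^{1/2},
\]
\[
\|u_j'-u_j\|\le C\big(\|R_j\|/\tau+(\tau/\delta_{\lambda_j})^{1/2}\|u_j\|\big)+\eta .
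\]
The inner products of $u_j'-u_j$ with any finitely many given functions can be made smaller than $\eta$ in absolute value.

\emph{Step 4: iteration.} Fix $n$ and repeat Steps 1--3 with $0.95^k\tau$ in place of $\tau$, $k=0,1,\dots$ Choose the tolerances $\eta_k\le2^{-k}/n$ so small that the $j$th residual after $k$ rounds is at most $0.9^k(\|R_j\|+1/n)$. In each round, test the increments against the first $n$ elements of a fixed orthonormal basis of $H$. The series $\sum(0.9/0.95)^k$ and $\sum0.95^{k/2}$ converge, and $\tau/\delta_{\lambda_j}\le1$. By the discrete Gronwall inequality, the tensors converge uniformly and the functions converge in $H$, with the bounds~\eqref{cost}. The fields $J_j$ converge as well, because the residuals tend to zero. The limit is the $n$th exact family. The sequence $(u_j^n)_n$ is bounded and converges to $u_j$ against each basis element, hence weakly.
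\end{proof}

We often use the following special case. Fix $\Lambda$, and let all $\|R_j\|\le r$ with $r$ sufficiently small in terms of $\Lambda$ and $D$. The choice $\mathcal S=\Lambda$, $\delta_\mu=r^{1/2}$, $\tau=r^{3/4}$ gives
\begin{equation}\label{small}
\|K^n-K\|_\infty\le C_\Lambda r^{5/8},\qquad \|u_j^n-u_j\|\le C_\Lambda r^{1/8}(1+\|u_j\|)
\end{equation}
for large $n$.

\subsection{Multiplicity and completeness}

\begin{lem}\label{cut}
Let $F$ be smooth and divergence free near a point or a closed segment $\ell\subset\Omega$. There are smooth divergence free fields which equal $F$ near $\ell$, are supported arbitrarily near $\ell$, and have arbitrarily small $L^2$ norm. Consequently, every pair on $\Omega$ is a limit of pairs on sets $\Omega\setminus\overline B$.
\end{lem}
\begin{proof}
By the Poincar\'e lemma, $F=\nabla\cdot\Phi$ near $\ell$ with a smooth skew matrix $\Phi$. Since $d\ge3$, the set $\ell$ has zero capacity. So there are cutoffs $\chi$, equal to $1$ near $\ell$, with shrinking supports and $\|\chi\|_{H^1}\to0$. Take $\nabla\cdot(\chi\Phi)$. For the last statement, let $\ell$ be a point and subtract $(\chi u,\nabla\cdot(\chi\Phi))$ from a smooth pair $(u,F)$.
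\end{proof}

We call an exact family \emph{clean} if all $u_j$ are nonzero and
\[
\ker(T_K-\lambda)={\rm span}\{u_j;\ \lambda_j=\lambda\}\qquad\text{for all }\lambda\in\Lambda\cup\{a,b\}.
\]
In particular, $a$ and $b$ are then not eigenvalues.

\begin{lem}\label{clean}
Every exact family with nonzero $u_j$ is a limit of clean families.
\end{lem}
\begin{proof}
The exact families with the given $\lambda_j$, $O_j$, $j=1,\dots,N$, form a closed subset $X$ of $\cK\times H^N$. An upper semicontinuous function on $X$ is continuous at the points of a dense $G_\delta$ set. Apply this to~\eqref{usc} for a countable dense set of $f$. We get a dense set $X_0\subset X$ at whose points the projections $P_K(\{\lambda\})$, $\lambda\in\Lambda\cup\{a,b\}$, are weakly, and hence strongly, continuous on $X$. We show that every family in $X_0$ with nonzero $u_j$ is clean. Fix a family in $X_0$, such a $\lambda$, and $f\in\ker(T_K-\lambda)$.

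\emph{Step 1: an identity.} Let $\xi,W,y$ be bounded measurable fields, where $W$ is tangent to $\cM$ at $K$, $|\xi|=1$, $\xi\cdot K\xi=\lambda$, and $W\xi\cdot\nabla u_j=0$ whenever $\lambda_j=\lambda$. Assume that $y=\xi$ or $\lambda\in\{a,b\}$. We claim that
\begin{equation}\label{ident}
\int_\Omega y\cdot W\nabla f=0 .
\end{equation}
In both cases $(K-\lambda)y\cdot\xi=0$. Make one splitting with $\xi$ and $\eps W$, putting $w_j=0$ if $\lambda_j=\lambda$. The other $w_j$ are $O(\eps)|\nabla u_j|$, so the new residuals have norm $O(\eps^2)$ by~\eqref{res}. Realize the splitting as in the proof of Lemma~\ref{real}, with a sign function $\sigma$. When applying Lemma~\ref{osc}, include the additional data $w=1$, $q=(K-\lambda)y$. We may then assume that $\sigma\xi$ is within $\eps^2$ of the gradient of a function in $H$, and that $\sigma(K-\lambda)y$ is within $\eps^2$ of a divergence free field.

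Now correct the family by~\eqref{small} with $r=O(\eps^2)$. We get families in $X$ which converge to the fixed one as $\eps\to0$ and whose tensors satisfy
\[
\|K_\eps-K-\eps\sigma W\|_{L^2}=O(\eps^{5/4}).
\]
By the definition of $X_0$, $f_\eps=P_{K_\eps}(\{\lambda\})f\to f$. The field $(K_\eps-\lambda)\nabla f_\eps$ is divergence free. If $\lambda\in\{a,b\}$, it vanishes, because $K_\eps-\lambda$ is semidefinite. In both cases
\[
\int_\Omega\sigma y\cdot(K_\eps-\lambda)\nabla f_\eps=O(\eps^2),\qquad
\int_\Omega\sigma y\cdot(K-\lambda)\nabla f_\eps=O(\eps^2).
\]
Subtracting, dividing by $\eps$, and letting $\eps\to0$ proves~\eqref{ident}.

If $\lambda\in\{a,b\}$, then $K\nabla f=\lambda\nabla f$. Choose a unit eigenvector $\xi$ of $K$ for $\lambda$ with $\nabla f=|\nabla f|\xi$, a unit eigenvector $y$ for the other endpoint, and $W=\xi\otimes y+y\otimes\xi$. Then \eqref{ident} gives $f=0$.

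Let $\lambda\in\Lambda$, and let $u$ be the sum of the $u_j$ with $\lambda_j=\lambda$. Let $z$ be the component of $\nabla f$ orthogonal to $\nabla u$. Use~\eqref{choice} with $t=\lambda$ and $v=z/(1+|z|)$, and put $y=\xi$. Then \eqref{ident} gives $z=0$, that is,
\begin{equation}\label{par}
\nabla f(x)\in\R\,\nabla u(x)\quad\text{a.e.}
\end{equation}
It remains to show, for each $j$ with $\lambda_j=\lambda$ and $u_j\ne0$, that $\nabla f$ is a \emph{constant} multiple of $\nabla u_j$ in $O_j$. Fix such a $j$ and a connected open set $O'\Subset O_j$ on which $\nabla u_j\not\equiv0$.

\emph{Step 2: a piecewise linear approximation.} Given $\eps>0$, let $\mathcal V\subset X$ be an open neighborhood of the fixed family on which $\|P_{K'}(\{\lambda\})f-f\|\le\eps$. Every family $(K',u_i')$ in $\mathcal V$ admits a function $f'$ with
\begin{equation}\label{fprime}
T_{K'}f'=\lambda f',\qquad\|f'-f\|\le\eps,\qquad\nabla f'\wedge\nabla u_j'=0 .
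\end{equation}
On $\mathcal V\cap X_0$ this follows from~\eqref{par}. It extends to $\mathcal V$ by taking weak limits of $f'$.

We now construct a family $(\tilde K,\tilde u_i,\tilde J_i)$, not necessarily exact, arbitrarily close to the fixed one. First replace all pairs by smooth ones. Next replace the functions by their piecewise linear interpolants $\tilde u_i$ on a fine uniform simplicial mesh. Let $\mathcal T$ be the set of simplices meeting $O'$. Any two of them are joined by a chain in $\mathcal T$ through common $(d-1)$-dimensional faces. For a fine mesh, they and their neighbors lie in $O_j$. Moreover, for each $i$ and $S\in\mathcal T$, either $S\subset O_i$ or the $i$th pair vanishes on $S$.

Let $K_S$ be the value of $K$ at the barycenter of $S$. After an arbitrarily small change of the values of $\tilde u_j$ at the vertices of $\mathcal T$, these values are pairwise distinct and
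\begin{equation}\label{nonnull}
\nabla\tilde u_j\cdot(K_S-\lambda)\nabla\tilde u_j\ne0\quad\text{on each }S\in\mathcal T.
\end{equation}
In the interior of each $S$ choose a closed segment $\ell_S$ such that the interval $I_S=\tilde u_j(\ell_S)$ misses only two end pieces of $\tilde u_j(S)$, of length less than $\eta$. We take $2\eta$ smaller than all differences of the nodal values in $\mathcal T$. We also take $\eta$ so small that the sets $\{x\in S;\ \tilde u_j(x)\notin I_S\}$ have total measure less than $\eps$.

In each $S$ put $\tilde K=\pi(K+\chi_S(K_S-K))$, where $\chi_S$ is a cutoff in the interior of $S$ equal to $1$ near $\ell_S$. Elsewhere put $\tilde K=K$. Near $\ell_S$, all residuals are now smooth and divergence free. Adding to the fluxes the small fields of Lemma~\ref{cut}, we make all residuals vanish on a closed neighborhood $\Gamma$ of the segments.

\emph{Step 3: rigidity.} We take this family so close to the fixed one that $\|\tilde u_j-u_j\|\le\eps$ and that the exact families given by Lemma~\ref{correct} and~\eqref{small} lie in $\mathcal V$. They have $K^n=\tilde K$ on $\Gamma$ and $u_j^n\rightharpoonup\tilde u_j$. Let $\tilde f$ be a weak limit point of the corresponding functions $f^n$ from~\eqref{fprime}. The components of $\nabla f^n\wedge\nabla u_j^n$ are $\partial_k(f^n\partial_lu_j^n)-\partial_l(f^n\partial_ku_j^n)$, so they pass to the limit by the Rellich theorem. Thus
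\[
\|\tilde f-f\|\le\eps,\qquad\nabla\tilde f\wedge\nabla\tilde u_j=0,\qquad
\nabla\cdot(K_S-\lambda)\nabla\tilde f=0\ \text{ near }\ell_S .
\]
On the convex set $S$, the function $\tilde u_j$ is affine and nonconstant. Hence $\tilde f=\phi_S(\tilde u_j)$ in $S$ for some function $\phi_S$. The last equation and~\eqref{nonnull} show that $\phi_S$ is affine on $I_S$.

If $S,S'\in\mathcal T$ share a face, the range of $\tilde u_j$ on this face meets $I_S\cap I_{S'}$ in a nondegenerate interval. Comparing the traces of $\tilde f$, we see that the two affine functions coincide. So there is one constant $c_\eps$ with $\nabla\tilde f=c_\eps\nabla\tilde u_j$ in $O'$ outside a set of measure less than $\eps$. Let $\eps\to0$. Since $\nabla u_j\not\equiv0$ in $O'$, the constants converge, and $\nabla f=c\nabla u_j$ in $O'$. Such sets $O'$ exhaust the connected set $O_j$, which completes the proof.
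\end{proof}

For an exact family, let $\Pi$ be the orthogonal projection onto the span of its functions $u_j$. The next lemma captures a fixed fraction of the missing part of a given function.

\begin{lem}\label{capture}
For every open interval $I_0\Subset(a,b)$ there is $\theta=\theta(I_0,D)>0$ with the following property. Consider a clean family with $\Lambda\subset I_0$, a dense set $\Sigma\subset(a,b)$, and $f\in H$. Put $g=f-\Pi f$ and assume that $P_K(I_0)g\ne0$. Then we can change $K$ and the $u_j$ arbitrarily little and add finitely many nonzero members so that the new family is exact and
\[
\|f-\Pi'f\|^2\le\|g\|^2-\theta\|P_K(I_0)g\|^2 .
\]
The added members have distinct eigenvalues in $(\Sigma\cap I_0)\setminus\Lambda$ and sets of the form $\Omega\setminus\overline B$.
\end{lem}
\begin{proof}
Fix a compact interval $I\subset(a,b)$ and a smooth function $\beta_0:\R\to[0,1]$, supported in the interior of $I$ and equal to $1$ on $I_0$. Let $\gamma$ be given by Lemma~\ref{correct}. Fix a smooth $\zeta:\R\to[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For small $\rho>0$ put
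\[
\beta(t)=\beta_0(t)-\sum_{\lambda\in\Lambda}\zeta\Big(\frac{t-\lambda}{\rho}\Big),\qquad
\mathcal H\beta(t)={\rm p.v.}\int\frac{\beta(t')}{t-t'}\,dt' .
\]
The transform $\mathcal H$ commutes with dilations, and $|\mathcal H\zeta(t)|\le C/(1+|t|)$. So for all sufficiently small $\rho$ we have $0\le\beta\le1$ and $|\mathcal H\beta|\le C$, with $C$ independent of $\Lambda$. Since the family is clean, the measure $\nu=\|P_K(\cdot)g\|^2$ has no atoms in $\Lambda$. Thus we can fix $\rho$ and a compact set $F\subset I_0$ such that $\beta=1$ near $F$ and $\nu(F)\ge\nu(I_0)/2$.

Let $s>0$ be small. For the integers $k$ with $ks\in I$ choose $\mu_k\in\Sigma$ with $|\mu_k-ks|\le s/4$, and put
\[
g_k=P_K\big(F\cap[(k-\tfrac12)s,(k+\tfrac12)s)\big)g .
\]
The new eigenvalues are the $\mu_k$ with $g_k\ne0$. They lie in $I_0$ and satisfy $\beta(\mu_k)=1$. For $e_k=g_k/\|g_k\|$, the pair $(e_k,K\nabla e_k-\nabla T_Ke_k)$ has the residual $\nabla(T_K-\mu_k)e_k$, of norm at most $3s/4$. Also $(f,e_k)=\|g_k\|$. By Lemma~\ref{cut} we may replace this pair by one on a set $\Omega\setminus\overline B$ whose residual has norm at most $s$ and whose function $\tilde e_k$ satisfies $\|\tilde e_k\|\le2$ and $(f,\tilde e_k)\ge\frac34\|g_k\|$. Add these pairs to the family.

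Let $\mathcal S$ consist of the old set $\Lambda$ and all $\mu_k$ with $\beta(\mu_k)>0$. The latter have distance at least $\rho$ from $\Lambda$. Put
\[
\delta_\lambda=s^{1/2}\quad(\lambda\in\Lambda),\qquad\delta_{\mu_k}=\alpha s\beta(\mu_k),
\]
where $\alpha\in(0,1)$. We check~\eqref{sites} as $s\to0$.

First, $\bar\delta\to\alpha\int\beta$. At an old eigenvalue $\lambda$, the second sum tends to $\alpha\mathcal H\beta(\lambda)$ and the third to zero. At a new eigenvalue $\mu_k$, the old points contribute $O(s^{1/2})$ to both sums, uniformly in $k$. Since $|\mu_k-\mu_l|\ge|k-l|s/2$, the other points contribute at most $C\alpha^2$ to the third sum. In the second sum, replacing $\mu_k-\mu_l$ by $(k-l)s$ causes an error of at most $\alpha\sum_{l\ne k}(k-l)^{-2}$. Replacing $\beta(\mu_l)$ by $\beta(ls)$ causes an error $O(s\log(1/s))$. What remains is the Riemann sum
\[
\alpha\sum_{m\ge1}\frac{\beta(ks-ms)-\beta(ks+ms)}{m}=\alpha\mathcal H\beta(ks)+o(1),
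\]
uniformly in $k$. All three quantities in~\eqref{sites} are thus at most $C\alpha+o(1)$, with $C$ independent of the family. We fix $\alpha=\alpha(I_0,D)$ so that $C\alpha<\gamma$.

Apply Lemma~\ref{correct} with $\tau=\gamma\alpha s$. The tensor changes by $O(s^{1/2})$. The old functions, whose residuals are zero, change by $O(s^{1/4})$. The corrected new functions $e_k'$ satisfy $\|e_k'\|\le C_2=C_2(I_0,D)$, and by the weak convergence we may assume that $(f,e_k')\ge\|g_k\|/2$. All functions of the exact family are orthogonal, so
\[
\|\Pi'f\|^2\ge\|\Pi f\|^2-o(1)+\sum_k\frac{\|g_k\|^2}{4C_2^2}\ge\|\Pi f\|^2-o(1)+\frac{\nu(I_0)}{8C_2^2}.
\]
For small $s$ this gives the statement with $\theta=1/(9C_2^2)$.
\end{proof}

\subsection{Proofs of the theorems}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\Sigma=\{\lambda_n;\ n\notin\mathcal N\}$. We work with exact families of nonzero functions indexed by finite sets of indices $n$. For each value $\lambda$ we keep the property that the closures of the sets $O_n$ with $\lambda_n=\lambda$ do not cover $\Omega$. Two operations are used. Each changes the tensor and the existing functions arbitrarily little.

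\emph{(A) Adding a given index $n$.} Choose a small ball $O_n$ disjoint from the earlier sets with the same eigenvalue, keeping the above property. If $n\in\mathcal N$, choose it in $B_n$. Add the zero pair on $O_n$, and make a free splitting with $w_n=1$ in $O_n$. By Lemma~\ref{real}, we get a family with arbitrarily small residuals and with $\|u_n\|^2$ close to the volume of $O_n$. Correct it by~\eqref{small}.

\emph{(B) Achieving $\|f-\Pi f\|^2<2\eta$ for given $f\in H$ and $\eta>0$.} Make the family clean by Lemma~\ref{clean}. Since $a$ and $b$ are not eigenvalues, there is an open interval $I_0\Subset(a,b)$ containing $\Lambda$ such that
\[
\|P_K(\R\setminus I_0)f\|^2<\eta .
\]
By~\eqref{usc}, this remains true in a neighborhood of $K$, and we stay in this neighborhood. As $\Lambda\subset I_0$, the function $g=f-\Pi f$ satisfies $\|P_K(I_0)g\|^2\ge\|g\|^2-\eta$. As long as $\|g\|^2\ge2\eta$, apply Lemma~\ref{capture} and then Lemma~\ref{clean}. Each such step keeps $\Lambda\subset I_0$ and decreases $\|g\|^2$ by at least $\theta\eta/2$, so finitely many steps suffice. Each added eigenvalue is a previously unused element of $\Sigma$, and we assign to it one of its indices.

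Let $(f_m)$ be dense in $H$, and start from $K_0$ and the empty family. At stage $m$, add the index $m$ by (A) if it is not yet present. Then apply (B) to make the distance of $f_m$ from the span of the family less than $1/m$, and normalize the functions. Choose the changes at later stages so small that the tensors converge to some $K\in\cK$ with $\|K-K_0\|_\infty<\eps$, each $u_n$ converges in $H$, and the distance of $f_m$ from the span of the functions present at stage $m$ stays below $2/m$.

The limits $u_n$ are orthonormal, vanish outside $O_n$, and satisfy $T_Ku_n=\lambda_nu_n$. Their closed span is within $2/m$ of $f_m$ for each $m$, so it equals $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}]
Let $(f_i)$ be dense in $H$. Let $\mathcal U_m$ be the set of $K\in\cK$ for which there are an open set $Y\subset\R$ of measure less than $1/m$, a function $e\in H$, and polynomials $p_i$ such that for all $i\le m$
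\[
\|P_K(\R\setminus Y)f_i\|<\frac1m,\qquad\|P_K(\{a,b\})f_i\|<\frac1m,\qquad\|p_i(T_K)e-f_i\|<\frac1m .
\]
This set is open by~\eqref{usc}. It is dense by Theorem~\ref{main}, applied to a sequence without repetitions. For $K\in\bigcap_m\mathcal U_m$ the spectrum is singular, and $a,b$ are not eigenvalues. The spectrum is also simple. Otherwise there would be two unit vectors with equal spectral measures and orthogonal cyclic subspaces, and their squared distances from any cyclic subspace would add up to at least one.

It remains to exclude eigenvalues in $(a,b)$. The function
\[
\omega_f(K)=\max_{\lambda\in[a,b]}\|P_K(\{\lambda\})f\|
\]
is upper semicontinuous in $K$, by the argument for~\eqref{usc} and compactness of $[a,b]$. It is $1$-Lipschitz in $f$. So there is a dense $G_\delta$ set of $K$ at which all $\omega_f$ are continuous. Suppose that such a $K$ has an eigenfunction $u$, $\|u\|=1$, with an eigenvalue $\lambda\in(a,b)$. Then $\omega_u(K)=1$.

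Consider the family with the two values $\lambda\pm\eps$ and the same pair $(u,(K-\lambda)\nabla u)$ on $\Omega$ for both. Its residuals are $\mp\eps\nabla u$. Where $\nabla u\ne0$, make a splitting with the pole $\lambda$ and the vector $v=\eps\nabla u/|\nabla u|$. Then $w_\pm=\pm|\nabla u|$, and by~\eqref{res} the new residuals have norm $O(\eps^2)$. Lemma~\ref{real} gives tensors $K_\eps\to K$ and functions $u_\pm$ with
\[
(u,u_\pm)\to1,\qquad\|u_\pm\|^2\to2,\qquad\|(T_{K_\eps}-\lambda\mp\eps)u_\pm\|=O(\eps^2)
\]
as $\eps\to0$. Let $Y_\pm$ be the disjoint intervals of length $\eps$ centered at $\lambda\pm\eps$. Then $\|u_\pm-P_{K_\eps}(Y_\pm)u_\pm\|=O(\eps)$, and hence $\|P_{K_\eps}(Y_\pm)u\|^2\ge1/2-o(1)$ for both signs. Therefore $\omega_u(K_\eps)^2\le1/2+o(1)$, which contradicts the continuity of $\omega_u$ at $K$.
\end{proof}

\section{Discussion}

For the tensors considered here, the interval is the only restriction on a pure point spectrum without endpoint eigenvalues. No uniform approximation of $K$, however accurate, determines the spectral type, the eigenvalues, or their multiplicities. The proof uses $d\ge3$ in~\eqref{choice} and in Lemma~\ref{cut}, and Proposition~\ref{plane} shows that the restriction is real.

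Two other features of Theorem~\ref{main} cannot simply be dropped. First, the endpoints do not admit arbitrary multiplicities. If $T_Ku=bu$, then $K\nabla u=b\nabla u$, so $\phi(u)$ lies in the same eigenspace for every $\phi\in C_c^1(\R)$ with $\phi(0)=0$. The multiplicity of $b$, and likewise of $a$, is thus zero or infinite. Second, although the compactly supported eigenfunctions envisaged in~\cite[Lemma~2.3]{P} do exist for suitable continuous tensors, they never span $H$. Such an eigenfunction satisfies $\int_\Omega\nabla p\cdot K\nabla u=0$ for every harmonic polynomial $p$. Completeness would give $\nabla\cdot K\nabla p=0$ for all these $p$, and polynomials of degree one and two would force $K$ to be scalar.

Our tensors are only continuous and in general not diagonal, and we do not prescribe a continuous part of the spectrum. We do not know whether Theorem~\ref{main} holds with H\"older continuous tensors, or near tensors with variable eigenvalues. Nor do we know whether every self-adjoint operator on a separable Hilbert space with spectrum $[a,b]$ and no eigenvalue at $a$ or $b$ is unitarily equivalent to some $T_K$, $K\in\cK$.

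\begin{thebibliography}{99}

\bibitem{AFS}
K.~Astala, D.~Faraco, L.~Sz\'ekelyhidi Jr., Convex integration and the $L^p$ theory of elliptic equations.
{\it Annali della Scuola Normale Superiore di Pisa, Classe di Scienze (5)}, 7, 2008, pp.~1--50.

\bibitem{BNS}
M.~Bul\'i\v cek, B.~F.~Nielsen, Z.~Strako\v s, A note on the convergence of the eigenvalues in a subdomain to the continuous spectrum. arXiv:2607.08433, 2026.

\bibitem{CHX}
M.~J.~Colbrook, A.~Horning, T.~Xie, Computing generalized eigenfunctions in rigged Hilbert spaces. arXiv:2410.08343, 2024.

\bibitem{CV}
Y.~Colin de Verdi\`ere, J.~Vidal, The spectrum of the Poincar\'e operator in an ellipsoid. arXiv:2305.01369, 2023.

\bibitem{DWZ}
S.~Dyatlov, J.~Wang, M.~Zworski, Mathematics of internal waves in a 2D aquarium.
{\it Analysis \& PDE}, 18, 2025, pp.~1--92.

\bibitem{GMNS}
T.~Gergelits, K.-A.~Mardal, B.~F.~Nielsen, Z.~Strako\v s, Laplacian preconditioning of elliptic PDEs: Localization of the eigenvalues of the discretized operator.
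{\it SIAM Journal on Numerical Analysis}, 57, 2019, pp.~1369--1394.

\bibitem{GNS}
T.~Gergelits, B.~F.~Nielsen, Z.~Strako\v s, Generalized spectrum of second order differential operators.
{\it SIAM Journal on Numerical Analysis}, 58, 2020, pp.~2193--2211.

\bibitem{J}
F.~John, The Dirichlet problem for a hyperbolic equation.
{\it American Journal of Mathematics}, 63, 1941, pp.~141--154.

\bibitem{Kato}
T.~Kato, {\it Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.

\bibitem{Mi}
G.~W.~Milton, {\it The Theory of Composites}. Cambridge University Press, 2002.

\bibitem{MS}
S.~M\"uller, V.~\v Sver\'ak, Convex integration for Lipschitz mappings and counterexamples to regularity.
{\it Annals of Mathematics}, 157, 2003, pp.~715--742.

\bibitem{NS}
B.~F.~Nielsen, Z.~Strako\v s, A simple formula for the generalized spectrum of second order self-adjoint differential operators.
{\it SIAM Review}, 66, 2024, pp.~125--146.

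\bibitem{NTH}
B.~F.~Nielsen, A.~Tveito, W.~Hackbusch, Preconditioning by inverting the Laplacian.
{\it IMA Journal of Numerical Analysis}, 29, 2009, pp.~24--42.

\bibitem{P}
I.~Pultarov\'a, Generalized spectrum of second order differential operators: 3D problems. arXiv:2306.10604, 2023.

\bibitem{S}
B.~Simon, Operators with singular continuous spectrum: I. General operators.
{\it Annals of Mathematics}, 141, 1995, pp.~131--145.

\bibitem{W}
M.~Waurick, Homogenisation of laminated metamaterials and the inner spectrum. arXiv:2210.04650, 2022.

\end{thebibliography}
\end{document}
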